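\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\OWA}{\textup{OWA}_{\pmb{w}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\up}[1]{\lceil #1\rceil_2}
\newcommand{\CC}{\pmb{C}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Price of Reducing Ordered Weighted Averaging\\ to Min-Max and $p$-Norm Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered weighted averages (OWA) with non-increasing weights lie between the average and the maximum of $K$ scenario costs or regrets, as do the normalized $p$-norms. We ask how well OWA can be minimized if all that is known about a combinatorial problem is that some of its $p$-norm versions are well approximable. We answer this question for every weight vector by an explicit formula. One $p$-norm computation attains the formula up to a logarithmic factor, and improving on it by $K^\epsilon$ is NP-hard. For the worst weights, the ratio is essentially $K^{1/2}$ if the min-max version is approximable, $K^{1/3}$ if the 2-norm version is approximable as well, and $K^{1/4}$ if all $p$-norm versions are. The best previous general bound was $O(\sqrt K)$. In particular, there is a polynomially solvable 0--1 problem whose min-max and min-max regret versions are approximable within $O(\log K)$, while its Conditional Value at Risk is NP-hard to approximate within $K^{1/2-\epsilon}$.
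\end{abstract}

\section{Introduction}

When the costs of an optimization problem are described by $K$ scenarios, each solution has $K$ objective values, and a criterion is needed to compare solutions. A risk-neutral decision maker uses the average. Robust optimization uses the largest cost or the largest regret (see, e.g.,~\cite{KY97}). The attitudes in between are often modeled by the \emph{Ordered Weighted Averaging} (OWA) criterion~\cite{YA88} with non-increasing weights, also known as an ordered norm~\cite{CS19}. Its best-known special case is the mean of several largest values, which is the \emph{Conditional Value at Risk} (CVaR)~\cite{RU00} of the scenario sample.

The general approximation algorithms for OWA replace it with another criterion. Kasperski and Zieli\'nski~\cite{KZ15} use the average and lose a factor of $w_1K$, where $w_1$ is the largest weight. Scenario aggregation refines this at the expense of a harder auxiliary problem~\cite{CGKZ20}. Baak, Goerigk, Kasperski and Zieli\'nski~\cite{BGKZ23} treat costs and regrets in one model and use a $p$-norm. Their loss is $w_1K$, $\sqrt K$ and $1/w_1$ for $p=1,2,\infty$, respectively. They obtain the ratio $O(\sqrt K)$ for all non-increasing weights, and they single out $w_1=\Theta(1/\sqrt K)$ as the worst case. Such a reduction is attractive because $p$-norm problems have been studied on their own, for example for matroids~\cite{BCFM17} and for paths~\cite{CMM25,LXZ24,MOT24}.

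One could hope that a more elaborate reduction avoids a polynomial loss. The maximum is the most risk-averse OWA criterion, so it is tempting to regard it as the hardest one. Moreover, a reduction may rescale and combine scenarios, move the reference point, and solve many auxiliary problems adaptively. Some known results support this hope. For constant $K$, approximating reference point solutions is equivalent to approximating the whole Pareto set~\cite{BGMS17}. The solutions of all rescaled norm problems also approximate the Pareto set~\cite{HHRT23}, although they can be exponentially many. Finally, if an ordered norm is applied to the costs of the individual chosen elements, then only a factor of $1+\epsilon$ is lost with respect to the deterministic problem~\cite[Appendix~C]{CLRZ25}.

In this paper, we show that the polynomial loss is unavoidable, and we determine it. For a set $S$ of exponents and a weight vector $\pmb w$ we define an explicit number $\Delta_S(\pmb w)$. If the $p$-norm versions of a problem are approximable for $p\in S$, then its OWA version is approximable with an additional factor of $O(\Delta_S(\pmb w)\log K)$. Our main result is the converse. We construct a polynomially solvable 0--1 problem whose $p$-norm versions, $p\in S$, are approximable within $O(\min\{p,\log K\})$ for all scenario sets, for costs as well as regrets, and whose OWA version is NP-hard to approximate within $\Delta_S(\pmb w)/K^\epsilon$. This applies to all polynomial algorithms, whether or not they proceed by a reduction. It follows that the ratio $O(\sqrt K)$ of~\cite{BGKZ23} improves to $O(K^{1/4})$ under the same assumptions, and that the exponent $1/4$ is optimal. To our knowledge, no polynomial gap between the approximability of an ordered norm and that of the min-max version of the same problem was known. The hard problem is built for this purpose, so our lower bounds do not exclude better algorithms for particular network problems.

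Section~\ref{sec:prel} collects the tools, and Section~\ref{sec:def} defines the problems and $\Delta_S(\pmb w)$. Section~\ref{sec:two} analyzes a greedy algorithm for an auxiliary selection problem. Section~\ref{sec:main} contains the hardness theorem, the matching algorithms, the worst-case exponents, and a lower bound for exact solvers. Open problems are listed in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prel}

We write $[K]=\{1,\dots,K\}$, and $\log$ is the binary logarithm. For $t\geq1$, let $\up{t}$ be the smallest power of two that is at least $t$, so $t\le\up t<2t$. For $p\in[1,\infty]$, the letter $q$ denotes the conjugate exponent, $\frac1p+\frac1q=1$. Inequalities between vectors and powers of vectors are componentwise, with $0^0=1$.

\begin{definition}[\cite{YA88}]
Let $w_1\geq\dots\geq w_K\geq0$ sum to~$1$. For $\pmb v\in\Rset^K_+$ with sorted components $v_{(1)}\geq\dots\geq v_{(K)}$, put $\OWA(\pmb v)=\sum_{k\in[K]}w_kv_{(k)}$.
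\end{definition}

All weight vectors in this paper are non-increasing, and $K\geq2$. The \emph{CVaR weights} consist of $t$ entries $1/t$ followed by zeros. Let $W_k=w_1+\dots+w_k$. Then $W_k/k$ is non-increasing, and
\begin{equation}
\label{eq:W}
\max\{w_1,k/K\}\leq W_k\leq kw_1,\qquad \tfrac1K\nm{\pmb v}_1\leq\OWA(\pmb v)\leq w_1\nm{\pmb v}_1.
\end{equation}
The function $\OWA$ is a nonnegative combination of the sums of the $k$ largest components, $k\in[K]$. Hence it is monotone and subadditive. The following inequalities are standard.

\begin{prop}
\label{prop:norms}
Let $\pmb v,\pmb v_1,\dots,\pmb v_t\in\Rset^J_+$. For $1\le p<\infty$,
\begin{equation}
\label{eq:super}
\sum_{j\in[t]}\nm{\pmb v_j}_p^p\leq\Big\lVert\sum_{j\in[t]}\pmb v_j\Big\rVert_p^p\leq t^{p-1}\sum_{j\in[t]}\nm{\pmb v_j}_p^p.
\end{equation}
For $1\le p\le\infty$ and $r(p,J):=\min\{p,\lceil\log 2J\rceil\}$,
\begin{equation}
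\label{eq:r}
\nm{\pmb v}_p\leq\nm{\pmb v}_{r(p,J)}\leq2\nm{\pmb v}_p.
\end{equation}
\end{prop}

We also need two tools from pseudorandomness. The first is a routine use of pairwise independence.

\begin{prop}
\label{prop:part}
Let $k$ and $N$ be powers of two with $8k^2<N$. One can construct, in time polynomial in $N$, a family $\Pi_k$ of partitions of $[N]$ into $k$ nonempty classes with the following property. For each $A\subseteq[N]$ with $|A|\geq N/2$, some partition in $\Pi_k$ has at least $N/(4k)$ members of $A$ in every class.
\end{prop}
\begin{proof}
Identify $[N]$ with the field of order $N$. Each pair $\alpha,\beta$ of field elements classifies $j\in[N]$ by the first $\log k$ bits of $\alpha j+\beta$. Let $\Pi_k$ consist of the resulting partitions that have no empty class. For random $\alpha,\beta$, the classes of distinct points are uniform and pairwise independent. By Chebyshev's inequality, a given class has fewer than $|A|/(2k)$ members of $A$ with probability at most $4k/|A|\leq8k/N$. The sum of these probabilities is less than~1.
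\end{proof}

The second is an explicit extractor. We state the case of the theorem of Guruswami, Umans and Vadhan in which half of the entropy is extracted with error $1/8$.

\begin{thm}[\cite{GUV09}]
\label{thm:guv}
For all positive integers $s,t$ with $2t\leq s$ there is a function $\mathrm{Ext}:\{0,1\}^s\times[D]\to\{0,1\}^t$ with $D=s^{O(1)}$, computable in time polynomial in $s$, with the following property. If $A\subseteq\{0,1\}^s$ and $|A|\geq2^{2t}$, then the value of $\mathrm{Ext}$ at a uniform point of $A\times[D]$ is within total variation distance $1/8$ of the uniform distribution.
\end{thm}

\section{Problem formulation}
\label{sec:def}

We use the model of~\cite{BGKZ23}. An instance of a combinatorial problem $\PP$ describes a set $\X\subseteq\{0,1\}^n$, over which $\pmb c^T\pmb x$ is minimized for an arbitrary given $\pmb c\in\Rset^n_+$. A list of $J$ scenarios $\pmb c_1,\dots,\pmb c_J$ forms the rows of a matrix $\CC\in\Rset_+^{J\times n}$. For $\pmb b\in\Rset^J_+$, we call $(\CC,\pmb b)$ \emph{admissible} if $\CC\pmb x\geq\pmb b$ for all $\pmb x\in\X$. The vector $\CC\pmb x-\pmb b$ contains the costs of $\pmb x$ if $\pmb b=\pmb 0$, and its regrets if $b_i$ is the optimal value under $\pmb c_i$. For admissible pairs we consider
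\[
\textsc{Owa}~\PP:\ \min_{\pmb x\in\X}\OWA(\CC\pmb x-\pmb b),\qquad
p\text{-}\textsc{norm}~\PP:\ \min_{\pmb x\in\X}\nm{\CC\pmb x-\pmb b}_p.
\]
The case $p=\infty$ is \textsc{Min-max}~$\PP$, which includes min-max regret. We denote the number of scenarios by $K$ in the first problem and by $J$ in the second, since a reduction may create its own scenarios.

Let $S\subseteq[1,\infty]$ be the set of exponents for which an algorithm is available. We assume that $S$ is either the whole interval or a fixed nonempty finite set of rationals, with $\infty$ allowed.

\begin{definition}
For $p\in[1,\infty]$ let
\begin{equation}
\label{eq:delta}
\Delta_p(\pmb w)=\max_{k,\ell\in[K]}\ \min\left\{\frac{W_k}{W_\ell}\left(\frac{\ell}{k}\right)^{1/p},\ \frac{KW_k}{k}\right\},
\qquad\text{and}\qquad \Delta_S(\pmb w)=\min_{p\in S}\Delta_p(\pmb w).
\end{equation}
\end{definition}

By~(\ref{eq:W}), we have $1\leq\Delta_p(\pmb w)\leq\Delta_1(\pmb w)=w_1K$. Table~\ref{tab:ex} illustrates the definition on three vectors with the same largest weight. For each of them, the bounds $w_1K$, $\sqrt K$ and $1/w_1$ of~\cite{BGKZ23} are all equal to $\sqrt K$.

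\begin{table}[ht]
\centering
\caption{The order of $\Delta_p(\pmb w)$ for three vectors with $w_1=1/\sqrt K$.}\label{tab:ex}
\begin{tabular}{l|ccc}
Weights & $p=1$ & $p=2$ & $p=\infty$\\ \hline
CVaR with $t=\sqrt K$ & $K^{1/2}$ & $K^{1/4}$ & $K^{1/2}$\\
$W_k=\sqrt{k/K}$ & $K^{1/2}$ & $1$ & $K^{1/4}$\\
$w_2=\dots=w_K$ & $K^{1/2}$ & $K^{1/4}$ & $1$
\end{tabular}
\end{table}

Changing $1/p$ by at most $1/\log K$ changes $\Delta_p(\pmb w)$ by a factor of at most~2. Thus, by evaluating~(\ref{eq:delta}) on a grid of exponents, we can compute in polynomial time a rational number $R=R(\pmb w)$ such that
\begin{equation}
\label{eq:R}
\max\{1,\Delta_S(\pmb w)/4\}\leq R\leq\Delta_S(\pmb w).
\end{equation}
In the algorithms below we treat real powers as exact. Evaluating them with an exponentially small relative error affects only the constants in the approximation ratios.

\section{A two-level selection problem}
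\label{sec:two}

In the \emph{two-level selection problem} we are given a vector $\pmb u_0\in\Rset^J_+$ and a list of \emph{groups}. A group is a nonempty list of \emph{options}, an option is a list of \emph{slots}, and a slot is a nonempty list of vectors in $\Rset^J_+$. A solution picks one option from each group and one vector from each slot of each picked option. Its \emph{load} is the sum of $\pmb u_0$ and the picked vectors.

Fix $1\leq r<\infty$ and let $\Phi(\pmb v)=\nm{\pmb v}_r^r$. The \emph{nested greedy algorithm} starts from the load $\pmb u_0$ and handles the groups one by one. It tries each option of the current group by scanning its slots and adding, from each slot, the vector that increases $\Phi$ the least. It then keeps the trial with the smallest value of $\Phi$. The one-level version is the greedy algorithm of~\cite{AAG95,BCFM17}. We compare the result with a random solution. The bound has the form of Rosenthal's inequality~\cite{R70}; moment bounds for nested choices also appear in~\cite{MOT24}.

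\begin{prop}
\label{prop:greedy}
Let $\pi_o\geq0$ sum to $1$ over the options $o$ of each group. Let $\pmb a_{ot}$ be a random vector from slot $t$ of option $o$, and put $\pmb\mu_o=\sum_t\Ex\,\pmb a_{ot}$ and $\nu_o=\sum_t\Ex\,\Phi(\pmb a_{ot})$. Suppose that each of the numbers
\[
\Phi(\pmb u_0),\qquad\Phi\Big(\sum_o\pi_o\pmb\mu_o\Big),\qquad\sum_o\pi_o\Phi(\pmb\mu_o),\qquad\sum_o\pi_o\nu_o
\]
is at most $M^r$, where the sums run over the options of all groups. Then the load $\hat{\pmb u}$ found by the nested greedy algorithm satisfies $\nm{\hat{\pmb u}}_r\leq24rM$.
\end{prop}
\begin{proof}
For reals $z\geq u\geq0$ and $a\geq0$ we have
\begin{align}
(z+a)^r-z^r&\leq3raz^{r-1}+(2ra)^r,\label{eq:s1}\\
3raz^{r-1}&\leq3rau^{r-1}+\tfrac12(z^r-u^r)+\tfrac12(6ra)^r.\label{eq:s2}
\end{align}
Indeed, the left-hand side of~(\ref{eq:s1}) is at most $ra(z+a)^{r-1}$. If $a\leq z/r$, then $(z+a)^{r-1}\leq3z^{r-1}$, and otherwise $z+a\leq2ra$. In~(\ref{eq:s2}), the last term suffices if $z<6ra$. Otherwise $3ra(z^{r-1}-u^{r-1})\leq\frac z2(z^{r-1}-u^{r-1})\leq\frac12(z^r-u^r)$.

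Let $\pmb u$ be the load before some group is handled. Let $\pmb z$ be the load at the end of the trial of its option $o$, and let $F_o=\Phi(\pmb z)-\Phi(\pmb u)$. The increase in slot $t$ is at most the expected increase caused by $\pmb a_{ot}$, and all loads during the trial are at most $\pmb z$. So~(\ref{eq:s1}) and then~(\ref{eq:s2}) give
\[
F_o\leq3r\pmb\mu_o^T\pmb z^{r-1}+(2r)^r\nu_o\leq3r\pmb\mu_o^T\pmb u^{r-1}+\tfrac12F_o+\tfrac12(6r)^r\Phi(\pmb\mu_o)+(2r)^r\nu_o.
\]
Since $\pmb u\leq\hat{\pmb u}$, we get $F_o\leq6r\pmb\mu_o^T\hat{\pmb u}^{r-1}+(6r)^r(\Phi(\pmb\mu_o)+\nu_o)$. The increase in the group is at most the $\pi$-average of the numbers $F_o$. Summing over the groups and using H\"older's inequality yields
\[
\nm{\hat{\pmb u}}_r^r\leq M^r+6rM\nm{\hat{\pmb u}}_r^{r-1}+(6rM)^r+(6rM)^r.
\]
If $\nm{\hat{\pmb u}}_r>24rM$, then each of the four terms is less than $\frac14\nm{\hat{\pmb u}}_r^r$, a contradiction.
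\end{proof}

\begin{cor}
\label{cor:two}
Suppose that the load $\pmb u$ of every solution satisfies $\pmb u\geq\pmb b$. Then the problem of minimizing $\nm{\pmb u-\pmb b}_p$ is approximable within $48\,r(p,J)$. For $J=1$ it is polynomially solvable.
\end{cor}
\begin{proof}
From the vectors of each slot subtract their componentwise minimum. Let $\pmb\beta_o$ be the sum of these minima over the slots of option $o$. For a group $g$, let $\pmb\beta_g$ be the componentwise minimum of $\pmb\beta_o$ over its options. Give each option $o$ of $g$ one more slot, containing only $\pmb\beta_o-\pmb\beta_g$. Replace $\pmb u_0$ by $\pmb u_0+\sum_g\pmb\beta_g-\pmb b$. This vector is nonnegative, because each component of $\pmb u_0+\sum_g\pmb\beta_g$ is attained by the load of some solution. In the new instance, the load of each solution is its old load minus $\pmb b$.

For $J=1$, each group now has an option with a zero in every slot, which solves the problem. In general, let $\pmb u^*$ be the new load of an optimal solution and let $r=r(p,J)$. Apply Proposition~\ref{prop:greedy} with the distributions concentrated on that solution. By~(\ref{eq:super}) we can take $M=\nm{\pmb u^*}_r$, and~(\ref{eq:r}) gives $\nm{\hat{\pmb u}}_p\leq48r\nm{\pmb u^*}_p$.
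\end{proof}

\section{Combinatorial problems with approximable $p$-norms}
\label{sec:main}

In this section, we show that $\Delta_S(\pmb w)$ is the price of passing from the $p$-norms, $p\in S$, to OWA. We begin with the lower bound.

\subsection{The hardness result}
\label{sec:hard}

\begin{thm}
\label{thm:hard}
For each $S$ there is a combinatorial problem $\PP_S$ with the following properties.
\begin{enumerate}
\item[(a)] $\PP_S$ is polynomially solvable, and its feasible solutions can be recognized in polynomial time.
\item[(b)] For each $p\in S$, the problem $p$-\textsc{norm}~$\PP_S$ with any admissible pair $(\CC,\pmb b)$ and any number $J$ of scenarios is approximable within $O(\min\{p,\log 2J\})$.
\item[(c)] Let $\epsilon>0$, and let $\pmb w^K\in\Rset^K_+$, $K\geq2$, be any weight vectors computable in time polynomial in $K$. Unless P=NP, no polynomial algorithm approximates \textsc{Owa}~$\PP_S$ with weights $\pmb w^K$ within $\Delta_S(\pmb w^K)/K^\epsilon$ for all large $K$. This holds for costs and for regrets, even if $\CC$ is a 0--1 matrix.
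\end{enumerate}
\end{thm}

The problem has two kinds of solutions. \emph{Plain} solutions always exist, but their OWA value is large. \emph{Hidden} solutions have a small OWA value and encode satisfying assignments of a formula. We will show that, for any scenarios, only polynomially many candidates for a hidden solution can have a much smaller $p$-norm than all plain solutions, and that these candidates can be listed.

\subsubsection{The construction}

An instance of $\PP_S$ is described by a weight vector $\pmb w\in\Rset^K_+$ and a 3-CNF formula $\varphi$ with $m\geq1$ variables. Let $R$ be as in~(\ref{eq:R}) and let $N=\up{128K^2}$. The ground set is the grid $E=[N]\times[N]$, and $\{j\}\times[N]$ is called \emph{line} $j$. We identify subsets of $E$ with their characteristic vectors, and write $\CC(X)$ and $\pmb c_i(X)$ for the costs of $X\subseteq E$. Let $\mathcal L=\{1,2,4,\dots,L\}$ be the set of powers of two in $[K]$, so $L>K/2$. For $k\in\mathcal L$ put
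\[
h_k=\up{R/W_k},\qquad d_k=\up{128/W_k}.
\]
As $R\leq w_1K$, we get $h_k<2K$ and $d_k\leq N$ from~(\ref{eq:W}). In particular, the families $\Pi_k$ and $\Pi_{h_k}$ of Proposition~\ref{prop:part} are defined.

A \emph{plain solution} is formed as follows. Choose $k\in\mathcal L$, a partition of the lines from $\Pi_k$, and one line from each class. For each chosen line, choose a partition of its elements from $\Pi_{h_k}$ and take one element from each class. The solution thus has $h_k$ elements in each of $k$ lines. Let $\F$ be the family of plain solutions. For fixed $k$ and a fixed partition of the lines we obtain a two-level selection problem, whose options are pairs of a line and a partition of it. So Corollary~\ref{cor:two} applies to optimization over $\F$.

For $\ell\in\mathcal L$, cut the grid into $N^2/(\ell d_\ell)$ rectangles, each spanning $\ell$ consecutive lines and $d_\ell$ consecutive positions. We call them \emph{$\ell$-tiles}. For $e\in E$, let $T_e$ be the union of the $|\mathcal L|$ tiles that contain $e$.

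Apply Theorem~\ref{thm:guv} with $t=2\log N$ and $s=m+1+4\log N$, and identify $\{0,1\}^t$ with $E$. For a binary string $\sigma$ of length at most $m$, let $\Gamma(\sigma)=\{\mathrm{Ext}(\sigma10\dots0,i):i\in[D]\}$, where the argument is padded to length $s$. For $y\in\{0,1\}^m$ define
\[
G_y=\bigcup_{j\in[m]}\Gamma(y_1\dots y_j),\qquad H_y=\bigcup_{e\in G_y}T_e.
\]
The \emph{hidden solutions} are the sets $H_y$ such that $y$ satisfies $\varphi$ and $|H_y|\leq N$. The feasible set $\X$ consists of the plain and the hidden solutions.

Let $\CC^*$ be the matrix of $K$ scenarios in which an element of line $j$ costs $1$ under scenario $i$ if $j\equiv i\pmod K$, and costs $0$ otherwise. This matrix separates the two kinds of solutions.

\begin{prop}
\label{prop:gap}
Let $B=256\,mD\log 2K$. Then $\OWA(\CC^*(X))\geq R$ for all $X\in\F$, while $\OWA(\CC^*(H_y))\leq B$ and $|H_y|\leq KB$ for all $y\in\{0,1\}^m$.
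\end{prop}
\begin{proof}
If $X\in\F$ uses $k$ lines, then $\CC^*(X)$ is $h_k$ times a nonnegative integer vector with sum $k$. Its $j$ largest components sum to at least $h_k\min\{j,k\}$. Hence $\OWA(\CC^*(X))\geq h_kW_k\geq R$.

The lines of an $\ell$-tile are distinct modulo $K$, so the OWA value of the tile is $d_\ell W_\ell<256$. The set $H_y$ is a union of at most $mD\log2K$ tiles, which gives the second claim. The third follows from $|H_y|=\nm{\CC^*(H_y)}_1$ and~(\ref{eq:W}).
\end{proof}

Note that $B\leq(m+\log K)^{c}$ for an absolute constant $c$.

\subsubsection{Minimizing a $p$-norm}

The next proposition uses the known view of extractors as list-recoverable codes~\cite{TZ04}. Encoding all prefixes of $y$ makes the recovery efficient.

\begin{prop}
\label{prop:list}
If $Z\subseteq E$ and $|Z|<\frac34N^2$, then fewer than $N^4$ strings $y$ satisfy $G_y\subseteq Z$, and they can be listed in polynomial time.
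\end{prop}
\begin{proof}
Let $A_j$ be the set of strings of length $j$ all of whose nonempty prefixes $\sigma$ satisfy $\Gamma(\sigma)\subseteq Z$. On the padded strings of $A_j$, the extractor takes values in $Z$ with probability $1>\frac34+\frac18$. So $|A_j|<2^{2t}=N^4$. We obtain $A_{j+1}$ by testing both extensions of each member of $A_j$, and $A_m$ is the required list.
\end{proof}

We now treat the opposite case, in which many of the sets $T_e$ are cheap. This is where formula~(\ref{eq:delta}) is used.

\begin{prop}
\label{prop:dense}
Let $p\in S$, let $\CC$ be any nonnegative matrix with $J$ rows, and let $r=r(p,J)$. Suppose that the set $Z=\{e\in E:\nm{\CC(T_e)}_p\leq\tau\}$ has at least $\frac34N^2$ elements. Then a plain solution $X$ with $\nm{\CC(X)}_p\leq48r\tau$ can be found in polynomial time. If $J=1$, then some plain solution costs at most $\tau/2$.
\end{prop}
\begin{proof}
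Take a pair attaining the maximum in~(\ref{eq:delta}), and round both of its members down to powers of two $k,\ell\in\mathcal L$. This does not decrease $W_k/k$, $k^{-1/p}$ or $1/W_\ell$, and it decreases each of $W_k$ and $\ell^{1/p}$ by a factor of at most~2. Since $\Delta_p(\pmb w)\geq R$, we have
\[
\frac{KW_k}{k}\geq R,\qquad\frac{W_k}{W_\ell}\Big(\frac\ell k\Big)^{1/p}\geq\frac R4.
\]
Put $h=h_k$ and $d=d_\ell$. From $h<2R/W_k$, $d\geq128/W_\ell$ and $Ld_L\geq64K$ we obtain
\begin{equation}
\label{eq:par}
\frac{16kh}{Ld_L}\leq\frac12,\qquad\Big(\frac k\ell\Big)^{1/p}\frac hd\leq\frac1{16}.
\end{equation}
A tile $Q$ that meets $Z$ is contained in $T_e$ for some $e\in Z$. Therefore
\begin{equation}
\label{eq:tile}
\nm{\CC(Z\cap Q)}_p\leq\tau\quad\text{for every tile }Q.
\end{equation}

Let $Z_j$ be the part of $Z$ in line $j$, and call the line \emph{good} if $|Z_j|\geq N/2$. At least $N/2$ lines are good, as $|E\setminus Z|\leq N^2/4$. By Proposition~\ref{prop:part}, we can find a partition in $\Pi_k$ with at least $N/(4k)$ good lines in each class. For each good line $j$, we can find a partition in $\Pi_h$ with at least $N/(4h)$ elements of $Z_j$ in each class.

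Form a two-level selection problem with $\pmb u_0=\pmb0$. Its groups are the classes of lines, and its options are the good lines. The slots of line $j$ are the classes of its partition, restricted to $Z_j$, with $e$ represented by the column $\CC(e)$. All solutions of this problem are plain. Use the uniform distribution in every group and every slot. In the notation of Proposition~\ref{prop:greedy},
\begin{equation}
\label{eq:marg}
\pi_j\leq\frac{4k}N,\qquad\pmb\mu_j\leq\frac{4h}N\CC(Z_j),\qquad\nu_j\leq\frac{4h}N\sum_{e\in Z_j}\nm{\CC(e)}_r^r.
\end{equation}
We verify the assumptions of that proposition for $M=2\tau$.

First, let $\pmb\mu=\sum_j\pi_j\pmb\mu_j$. Splitting $Z$ into $L$-tiles and using (\ref{eq:par})--(\ref{eq:marg}), we get
\begin{equation}
\label{eq:mean}
\nm{\pmb\mu}_p\leq\frac{16kh}{N^2}\nm{\CC(Z)}_p\leq\frac{16kh}{N^2}\cdot\frac{N^2}{Ld_L}\,\tau\leq\frac\tau2.
\end{equation}
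Hence $\nm{\pmb\mu}_r\leq\tau$ by~(\ref{eq:r}). As $\pmb\mu$ is the expected cost vector of a random plain solution, (\ref{eq:mean}) also proves the claim for $J=1$.

Second, the same tiles, together with~(\ref{eq:super}) and~(\ref{eq:r}), give
\[
\sum_j\pi_j\nu_j\leq\frac{16kh}{N^2}\sum_{L\text{-tiles }Q}\nm{\CC(Z\cap Q)}_r^r\leq\frac{16kh}{Ld_L}(2\tau)^r\leq(2\tau)^r.
\]

Third, we bound $\sum_j\pi_j\nm{\pmb\mu_j}_r^r$ by means of the $\ell$-tiles. Each line meets $N/d$ of them. For $p<\infty$, apply the right inequality of~(\ref{eq:super}) within each line, and then the left one within each tile:
\[
\sum_j\nm{\CC(Z_j)}_p^p\leq\Big(\frac Nd\Big)^{p-1}\sum_{\ell\text{-tiles }Q}\ \sum_j\nm{\CC(Z_j\cap Q)}_p^p\leq\Big(\frac Nd\Big)^{p-1}\frac{N^2}{\ell d}\,\tau^p.
\]
Together with~(\ref{eq:marg}) and~(\ref{eq:par}), this yields
\begin{equation}
\label{eq:lines}
\sum_j\pi_j\nm{\pmb\mu_j}_p^p\leq\frac{4k}{\ell}\Big(\frac{4h}d\Big)^p\tau^p\leq\tau^p.
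\end{equation}
For $p=\infty$ we get instead $\nm{\pmb\mu_j}_\infty\leq\frac{4h}N\cdot\frac Nd\,\tau\leq\tau$ for every good line $j$.

If $r=p$, then~(\ref{eq:lines}) is the required bound. Let $r<p$, so that $J\leq2^r$, and fix $i\in[J]$. By~(\ref{eq:mean}) we have $\sum_j\pi_j\mu_{ji}\leq\tau$. Moreover, $\sum_j\pi_j\mu_{ji}^p\leq\tau^p$ if $p<\infty$, and $\max_j\mu_{ji}\leq\tau$ if $p=\infty$. H\"older's inequality interpolates between the exponents $1$ and $p$ and gives $\sum_j\pi_j\mu_{ji}^r\leq\tau^r$. Summing over $i$, we get $\sum_j\pi_j\nm{\pmb\mu_j}_r^r\leq J\tau^r\leq(2\tau)^r$.

Thus the nested greedy algorithm finds a plain $X$ with $\nm{\CC(X)}_p\leq\nm{\CC(X)}_r\leq48r\tau$.
\end{proof}

\begin{prop}
\label{prop:exc}
Given $p\in S$ and a nonnegative matrix $\CC$ with $J$ rows, one can find in polynomial time a solution $X^0\in\F$ and a set $Y$ of at most $(J+1)N^4$ strings such that every $y\in\{0,1\}^m\setminus Y$ satisfies
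\begin{align}
\nm{\CC(X^0)}_p&\leq48\,r(p,J)\,\nm{\CC(H_y)}_p,\label{eq:e1}\\
\min_{X\in\F}\pmb c_i(X)&\leq\tfrac12\,\pmb c_i(H_y)\qquad\text{for all }i\in[J].\label{eq:e2}
\end{align}
\end{prop}
\begin{proof}
Sort the $N^2$ numbers $\nm{\CC(T_e)}_p$ increasingly, and let $\tau$ be the one in position $\frac34N^2$. Proposition~\ref{prop:dense} gives $X^0$ with $\nm{\CC(X^0)}_p\leq48r(p,J)\tau$. The set $\{e:\nm{\CC(T_e)}_p<\tau\}$ has fewer than $\frac34N^2$ elements. Put into $Y$ the list that Proposition~\ref{prop:list} gives for this set. For every other $y$, the set $H_y$ contains some $T_e$ with $\nm{\CC(T_e)}_p\geq\tau$, which proves~(\ref{eq:e1}). Now repeat the argument for each single scenario $\pmb c_i$ in place of $\CC$, and add these $J$ lists to $Y$. The last claim of Proposition~\ref{prop:dense} gives~(\ref{eq:e2}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
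(a) Plain solutions are recognized by trying all partitions of the lines and, separately for each used line, all partitions of that line. If $X=H_y$, then $G_y\subseteq X$. So a hidden solution, which has at most $N$ elements, is recognized by applying Proposition~\ref{prop:list} to $Z=X$ and checking the listed strings. For a single cost vector, Corollary~\ref{cor:two} gives a cheapest plain solution. By~(\ref{eq:e2}), it only has to be compared with the feasible sets $H_y$, $y\in Y$.

(b) Let $r=r(p,J)$. Return the best of the following candidates: the solution $X^0$, the feasible sets $H_y$ with $y\in Y$, and a $48r$-approximate solution over $\F$ given by Corollary~\ref{cor:two}. If some optimal solution is plain or listed, then the ratio is at most $48r$. Otherwise, an optimal solution is $H_y$ with $y\notin Y$. Admissibility and~(\ref{eq:e2}) imply $\pmb b\leq\frac12\CC(H_y)$. Hence, by~(\ref{eq:e1}),
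\[
\nm{\CC(X^0)-\pmb b}_p\leq\nm{\CC(X^0)}_p\leq48r\nm{\CC(H_y)}_p\leq96r\nm{\CC(H_y)-\pmb b}_p.
\]

(c) We may assume that $\epsilon\leq1$. Given a 3-CNF formula $\varphi$ with $m$ variables, let $K=m^t$ for a fixed integer $t>c/\epsilon$. For large $m$ we then have $B<K^\epsilon/4$, and so $|H_y|\leq KB\leq N$ for all $y$. Consider the instance $(\pmb w^K,\varphi)$ with the pair $(\CC^*,\pmb0)$. It can be built in polynomial time.

If $\varphi$ is unsatisfiable, then all feasible solutions are plain, and their values are at least $R$ by Proposition~\ref{prop:gap}. If $\varphi$ is satisfiable, then the optimal value is at most $B$. An algorithm with the ratio in~(c) then returns a solution of value less than $\Delta_S(\pmb w^K)/4\leq R$. It therefore decides whether $\varphi$ is satisfiable.

Finally, a plain solution with $k=1$ can lie in any line. So the optimal value under each scenario of $\CC^*$ is $0$, and the costs coincide with the regrets.
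\end{proof}

\subsection{Matching approximation algorithms}
\label{sec:appr}

The results of this section hold for every problem $\PP$ and every admissible pair. Like the algorithm in~\cite{BGKZ23}, they solve a single $p$-norm problem. The comparison of symmetric norms through their values on 0--1 vectors, on which they rest, is classical (see, e.g.,~\cite{BS88}). Let
\[
\lambda_p=\min_{\ell\in[K]}\frac{W_\ell}{\ell^{1/p}},\qquad\text{so that}\qquad\Delta_p(\pmb w)=\max_{k\in[K]}\frac{W_k}{\max\{\lambda_pk^{1/p},\,k/K\}}.
\]

\begin{prop}
\label{prop:dist}
For every $\pmb v\in\Rset^K_+$ we have $\lambda_p\nm{\pmb v}_p\leq\OWA(\pmb v)\leq\nm{\pmb w}_q\nm{\pmb v}_p$. Moreover,
\[
\nm{\pmb w}_q/\lambda_p\leq(w_1K)^{1/p}+w_1^{-1/q}.
\]
\end{prop}
\begin{proof}
The upper bound on $\OWA(\pmb v)$ is H\"older's inequality, as in~\cite{BGKZ23}. After sorting, $\pmb v=\sum_\ell t_\ell\pmb1_\ell$, where $t_\ell\geq0$ and $\pmb1_\ell$ is the characteristic vector of $[\ell]$. Thus $\OWA(\pmb v)=\sum_\ell t_\ell W_\ell\geq\lambda_p\sum_\ell t_\ell\nm{\pmb1_\ell}_p\geq\lambda_p\nm{\pmb v}_p$.

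Let $\ell$ attain $\lambda_p$. Split $\pmb w$ into its first $\ell$ entries and the remaining ones, which are at most $W_\ell/\ell$. Applying $\nm{\pmb u}_q\leq\nm{\pmb u}_\infty^{1/p}\nm{\pmb u}_1^{1/q}$ to both parts gives $\nm{\pmb w}_q\leq w_1^{1/p}W_\ell^{1/q}+(W_\ell/\ell)^{1/p}$. Hence $\nm{\pmb w}_q/\lambda_p\leq(w_1\ell/W_\ell)^{1/p}+W_\ell^{-1/q}$, and~(\ref{eq:W}) completes the proof.
\end{proof}

To reach $\Delta_p(\pmb w)$, we add the average scenario to the auxiliary problem.

\begin{thm}
\label{thm:upper}
If $p$-\textsc{norm}~$\PP$ with $K+1$ scenarios is approximable within $\gamma$, then \textsc{Owa}~$\PP$ is approximable within $2\gamma(1+\ln K)\Delta_p(\pmb w)$.
\end{thm}
\begin{proof}
Let $f(\pmb v)=\nm{(\lambda_pv_1,\dots,\lambda_pv_K,\frac1K\sum_iv_i)}_p$. Minimizing $f(\CC\pmb x-\pmb b)$ is a $p$-norm problem with an admissible pair and $K+1$ scenarios. By Proposition~\ref{prop:dist} and~(\ref{eq:W}), $f(\pmb v)\leq2\,\OWA(\pmb v)$. Conversely, for each $k\in[K]$,
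\[
f(\pmb v)\geq v_{(k)}\max\{\lambda_pk^{1/p},k/K\}\geq v_{(k)}W_k/\Delta_p(\pmb w).
\]
Therefore $\OWA(\pmb v)\leq\Delta_p(\pmb w)f(\pmb v)\sum_kw_k/W_k$. As $w_k/W_k\leq\ln(W_k/W_{k-1})$ for $k\geq2$, the last sum is at most $1+\ln(1/w_1)\leq1+\ln K$. So a $\gamma$-approximate minimizer of $f$ has the stated ratio.
\end{proof}

With the best $p\in S$, Theorem~\ref{thm:upper} gives the ratio $O(\Delta_S(\pmb w)\log^2K)$ for every problem that has property~(b) of Theorem~\ref{thm:hard}. By property~(c), this is optimal up to a factor of $K^\epsilon$, for every efficiently computable sequence of weight vectors.

\subsection{Application to particular sets of exponents}
\label{sec:exp}

We now find the worst weights for a given set $S$. For $a\in[0,1]$ define
\[
g_p(a)=\min\Big\{1-a,\ \max\Big\{\frac{1-a}p,\frac aq\Big\}\Big\},\qquad\kappa(S)=\max_{a\in[0,1]}\ \min_{p\in S}g_p(a).
\]

\begin{thm}
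\label{thm:kappa}
If $p$-\textsc{norm}~$\PP$ with at most $K$ scenarios is approximable within $\gamma$ for all $p\in S$, then \textsc{Owa}~$\PP$ is approximable within $O(\gamma K^{\kappa(S)})$. Unless P=NP, the problem \textsc{Owa}~$\PP_S$ is not approximable within $K^{\kappa(S)-\epsilon}$ for any $\epsilon>0$, even for CVaR weights.
\end{thm}
\begin{proof}
Write $w_1=K^{-a}$. By~(\ref{eq:W}), running the $p$-norm algorithm on the single averaged scenario, with the averaged $\pmb b$, gives the ratio $\gamma K^{1-a}$. By Proposition~\ref{prop:dist}, running it on $(\CC,\pmb b)$ gives the ratio $\gamma(K^{(1-a)/p}+K^{a/q})$. The better solution has ratio at most $2\gamma K^{g_p(a)}$, which proves the first claim.

For the second claim, use continuity to choose a rational $a$ with $\min_{p\in S}g_p(a)\geq\kappa(S)-\epsilon/3$. Take the CVaR weights with $t=\lceil K^a\rceil$. Setting $k=t$ and $\ell\in\{1,K\}$ in~(\ref{eq:delta}) gives
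\[
\Delta_p(\pmb w)\geq\min\{K/t,\ \max\{t^{1/q},(K/t)^{1/p}\}\}\geq\tfrac12K^{g_p(a)}.
\]
Now apply Theorem~\ref{thm:hard}(c) with $\epsilon/3$.
\end{proof}

We have $g_1(a)=1-a$, $g_\infty(a)=\min\{a,1-a\}$ and $g_2(a)=\min\{1-a,\frac12\max\{a,1-a\}\}$. Thus $g_2\leq\frac13$ on $[\frac13,\frac23]$, $g_\infty\leq\frac13$ outside this interval, and both equal $\frac13$ at $a=\frac13$. If all exponents are available, then $p=1/a$ gives $g_p(a)=a(1-a)\leq\frac14$, while $g_p(\frac12)\geq\frac14$ for all $p$. This yields the values in Table~\ref{tab:kappa}.

\begin{table}[ht]
\centering
\caption{The optimal exponent $\kappa(S)$. It is attained by the CVaR weights with $t=\lceil K^a\rceil$.}\label{tab:kappa}
\begin{tabular}{c|ccccc}
$S$ & $\{1\}$ & $\{2\}$ & $\{\infty\}$ or $\{1,\infty\}$ & $\{1,2,\infty\}$ & $[1,\infty]$\\ \hline
$\kappa(S)$ & $1$ & $1/2$ & $1/2$ & $1/3$ & $1/4$\\
$a$ & $0$ & $0$ & $1/2$ & $1/3$ & $1/2$
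\end{tabular}
\end{table}

The case $S=\{\infty\}$ shows that an intermediate attitude to risk can be much harder than both extreme ones.

\begin{cor}
There is a polynomially solvable combinatorial problem whose min-max and min-max regret versions are approximable within $O(\log K)$, while the mean of the $\lceil\sqrt K\rceil$ largest costs or regrets is NP-hard to approximate within $K^{1/2-\epsilon}$ for any $\epsilon>0$.
\end{cor}

The assumption of the next corollary is the one from which the ratio $O(\sqrt K)$ is derived in~\cite{BGKZ23}.

\begin{cor}
If $p$-\textsc{norm}~$\PP$ is approximable within $O(\min\{p,\log K\})$ for $p\in[1,\infty]$, then \textsc{Owa}~$\PP$ is approximable within $O(K^{1/4})$. The same holds if both problems are restricted to $\pmb b=\pmb0$. Unless P=NP, the exponent $1/4$ cannot be decreased.
\end{cor}
\begin{proof}
Let $w_1=K^{-a}$ and $p=1/a$. Proposition~\ref{prop:dist} gives the ratio $O(\min\{p,\log K\}K^{a(1-a)})$. If $a\geq\frac14$, then $p\leq4$. Otherwise the ratio is $O(K^{3/16}\log K)$. The lower bound is Theorem~\ref{thm:kappa} for $S=[1,\infty]$.
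\end{proof}

\subsection{Exact solvers}
\label{sec:exact}

The $p$-norm problems in Theorem~\ref{thm:hard} are solved approximately. We finally show that exact solutions do not help a general reduction, if feasible solutions may be integer vectors. This bound needs no complexity assumption, and it matches Theorem~\ref{thm:upper} up to a polylogarithmic factor.

A \emph{black-box algorithm} for \textsc{Owa}~$\PP$ receives $\pmb w$ and the scenarios, but no description of $\X$. It may submit, adaptively and at random, an exponent $p\in S$ and any admissible pair to a solver, which returns an optimal solution of the corresponding $p$-norm problem. Its \emph{budget} is the total number of scenarios in all its calls. Its running time is not restricted.

\begin{thm}
There is a constant $c'$ such that the following holds for every fixed $t$, all large $K$ and all weight vectors $\pmb w\in\Rset^K_+$. For every black-box algorithm with budget $K^t$, there are an instance with a finite set $\X\subseteq\mathbb Z^n_+$, $n=O(K^4)$, and an exact solver for it, such that with probability at least $\frac12$ the algorithm fails to return a $\Delta_S(\pmb w)/\log^{c'}K$-approximate solution.
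\end{thm}
\begin{proof}
Use the construction of Section~\ref{sec:hard} with $m=\lceil\log^2K\rceil$, no formula, and the pair $(\CC^*,\pmb0)$. Let $\pmb x_y$ be $96m$ times the characteristic vector of $H_y$, and let $\X_y=\F\cup\{\pmb x_y\}$. The solver for $\X_y$ returns the lexicographically first best plain solution whenever that solution is optimal. By Proposition~\ref{prop:gap}, plain solutions have value at least $\Delta_S(\pmb w)/4$, while $\pmb x_y$ has value at most $96mB=\log^{O(1)}K$. So it suffices to show that, for some $y$, the algorithm returns $\pmb x_y$ with probability at most $\frac12$.

Consider a call $(p,\CC,\pmb b)$ with $J\leq K^t$ scenarios. For large $K$ we have $r(p,J)\leq m$. Let $y$ lie outside the set $Y$ of Proposition~\ref{prop:exc}. By~(\ref{eq:e2}), the pair is admissible for $\X_y$ if and only if it is admissible for $\F$. In that case, (\ref{eq:e1}) and~(\ref{eq:e2}) give
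\[
\nm{\CC\pmb x_y-\pmb b}_p\geq48m\nm{\CC(H_y)}_p\geq\nm{\CC(X^0)-\pmb b}_p.
\]
Hence the solver gives the same answer for $\X_y$ as for $\F$.

Fix the random choices of the algorithm, and run it on $\F$. The sets $Y$ of all its calls contain at most $2K^tN^4$ strings in total. For every other $y$, the run on $\X_y$ is identical and has the same output. Since $|H_y|\leq KB\leq N$, Proposition~\ref{prop:list} shows that this output equals $\pmb x_y$ for fewer than $N^4$ strings $y$. So the algorithm returns $\pmb x_y$ on $\X_y$ for at most $3K^tN^4\leq2^{m-1}$ strings $y$. Averaging over the random choices completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have determined what the approximability of $p$-norms implies about the approximability of OWA with non-increasing weights. The loss is $\Delta_S(\pmb w)$, up to a factor of $K^\epsilon$, for costs and for regrets. It is attained by one auxiliary problem, which consists of the rescaled scenarios and their average. The worst weights are those of CVaR, and the loss decreases from $K^{1/2}$ to $K^{1/3}$ and $K^{1/4}$ as more norms become available.

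Several questions remain open. We do not know whether a polynomial gap between min-max and CVaR occurs for a classical combinatorial problem, or for a 0--1 problem whose min-max version has a constant approximation ratio. Our bound for exact solvers uses one non-binary solution, and it would be interesting to prove it for $\X\subseteq\{0,1\}^n$. The exact logarithmic factors in that model are also unknown.

\end{document}
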